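# Unique Integer Solutions of Linear Systems in General Position with Fewer than n/2 Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times n$ matrix in which every $m$ columns are linearly independent, let $x$ be uniform on $\{-1,1\}^n$, and let $d=Ax$. Mangasarian and Recht showed that $x$ is, with high probability, the only $\pm1$ solution of $Ax=d$ when $m/n$ exceeds $1/2$. Their linear programming criterion fails below that ratio. Under the same hypothesis we prove that $m\ge0.302\,n$ suffices, with exponentially small failure probability for large $n$, and that $0.302$ cannot be replaced by $0.08$. We also show that one linear program verifies the uniqueness of a given solution with high probability when $m\ge(1/2-\epsilon)n$, for a very small absolute constant $\epsilon>0$. We do not give a polynomial-time method for finding the solution at ratios below $1/2$.

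**Keywords:** unique integer solution, general position, subset sums, spherical codes, linear programming

## 1. INTRODUCTION

Let $1\le m<n$, $A\in R^{m\times n}$ and $d\in R^m$. We ask how often a solvable system

$$Ax=d,\qquad x\in\{-1,1\}^n \tag{1}$$

has exactly one solution. Our only assumption is that $A$ is in *general position*, meaning that every $m$ of its columns are linearly independent. Call $x\in\{-1,1\}^n$ *unique* if it is the only solution of (1) for $d=Ax$, and let $u(A)$ be the fraction of the $2^n$ vectors $x$ that are unique. In knapsack terms, $u(A)$ is the fraction of sets of columns whose sum is attained by no other set.

Mangasarian and Recht [12], building on [11] and on Wendel's theorem [17], proved that the fraction of $x$ that are the only solution of $Ax=d$ in the solid cube $[-1,1]^n$ is exactly

$$p_{m,n}=2^{-n+1}\sum_{i=0}^{m-1}\binom{n-1}{i}. \tag{2}$$

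Donoho and Tanner [3] obtained a related result by counting faces. It follows that $u(A)\ge p_{m,n}$. For a fixed ratio $m/n$, this bound tends to $1$ above $1/2$ and to $0$ below $1/2$.

Fewer equations suffice under extra assumptions. Examples are random matrices with solutions in which one value is rare [5, 16], random $0/1$ matrices [4], and matrices with independent continuous entries, for which lattice reduction can succeed with one equation [7]. These results use the distribution of the entries. For an arbitrary matrix in general position, we know of no earlier result that goes below $1/2$.

We prove the following for large $n$.

1. If $m\ge0.302\,n$, then $u(A)\ge1-\exp(-cn)$ for every $A$ in general position, where $c>0$ is an absolute constant (Proposition 5). For $m$ somewhat above $n/3$ there is also an explicit bound that needs no largeness assumption on $n$ (Proposition 3).
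2. If $m\ge(1/2-\epsilon)n$, for a very small absolute $\epsilon>0$, then for every $A$ in general position one linear program certifies the uniqueness of all but an exponentially small fraction of the vectors $x$ (Proposition 7). This program takes $x$ as input.
3. If $m\le0.08\,n$, then some integer matrix in general position has $u(A)=O(1/n)$ (Proposition 8).

Thus the ratio $m/n$ at which general position forces most solutions to be unique lies between $0.08$ and $0.302$. The first result also shows that $n$ vectors in general position in $R^m$ have $(1-o(1))2^n$ distinct subset sums when $m\ge0.302\,n$. The least possible number of such sums in fixed dimension is posed as an open problem in [2].

The results transfer to the generic random matrices of [12], which we take to be almost surely in general position, with a law invariant under sign changes of the columns. For such a matrix and any fixed $x$, the probability that $x$ is unique equals $E\,u(A)$. Multiplying the columns of the matrix in the third result by independent random signs makes it generic in this sense.

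Our method comes from coding theory. Pernice, Sprumont and Wootters [13] showed that small decoding lists imply unique decoding from random errors over finite fields. Kougang-Yombi and Hązła [10] studied this connection through weight distributions. We prove an implication of this type for the integer points of a real null space. The gain over $n/2$ arises because the projection of a typical $x$ onto that space has squared length only about $n-m$.

Section 2 contains the deterministic facts. Sections 3, 4 and 5 prove the three results in order, and Section 6 concludes.

We use the following notation. Vectors are columns, $x^T$ is the transpose, $\|x\|$ is the Euclidean norm and $e$ is the vector of ones. The *weight* of a vector is its number of nonzero components. We put $k=n-m$ and write $N$ for the $k$-dimensional null space of $A$. The orthogonal projection onto $N$ is $P$, and $Q=I-P$. The binary entropy function, in bits, is $h$. We use the standard bound $\sum_{i\le\beta n}\binom ni\le2^{h(\beta)n}$ for $\beta\le1/2$. Probabilities involving $x$ refer to the uniform distribution on $\{-1,1\}^n$.

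## 2. Null Space Formulation and Uniqueness of an Integer Solution

In Sections 2–4, $A$ is in general position. Every nonzero vector of $N$ then has weight at least $m+1$, so

$$\|z-z'\|^2\ge m+1\quad\text{for distinct } z,z'\in N\cap\mathbb Z^n. \tag{3}$$

Let $Z$ be the set of nonzero vectors in $N\cap\{-1,0,1\}^n$, and let $Z_w$ consist of those of weight $w$. For $x\in\{-1,1\}^n$ consider the linear program

$$\phi(x)=\max_v\ x^Tv\quad\text{s.t.}\quad Av=0,\quad 0\le x_iv_i\le1\quad(i=1,\dots,n). \tag{4}$$

**Proposition 1 (Uniqueness Conditions).** *A vector $x\in\{-1,1\}^n$ is unique if and only if no $z\in Z$ satisfies $x^Tz=\|z\|^2$. In particular, $x$ is unique if $\phi(x)<m+1$.*

*Proof:* For $z\in Z$, the equality $x^Tz=\|z\|^2$ says that $z$ agrees with $x$ on the support of $z$. In that case $x-2z$ is a second solution. Conversely, a second solution $x'$ gives such a vector $z=(x-x')/2$. This $z$ is feasible for (4), with objective value $\|z\|^2\ge m+1$. ∎

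The criterion of [12] is the stronger requirement $\phi(x)=0$. Equivalently, the cone

$$C_x=\{v:\ Av=0,\ x_iv_i\ge0\text{ for all } i\} \tag{5}$$

must equal $\{0\}$. This happens for exactly $2^np_{m,n}$ vectors $x$.

For $r>0$ define

$$X_r=\{x\in\{-1,1\}^n:\ \|Px\|^2\le r\}.$$

The next inequality compares the members of $X_r$ that agree with $z$ on its support with those that disagree in exactly $t$ places. The same $r$ appears on both sides.

**Proposition 2 (Sign Change Inequality).** *For $z\in Z_w$, $r>0$ and an integer $1\le t\le w$,*

$$\#\{x\in X_r:\ x^Tz=w\}\ \le\ \frac{w}{\binom wt}\ \#\{y\in X_r:\ y^Tz=w-2t\}. \tag{6}$$

*Proof:* Let $U$ be the support of $z$, and let $x\in X_r$ satisfy $x^Tz=w$. Put $c_i=(Qx)_iz_i$ for $i\in U$. Since $Qz=0$, we have $\sum_{i\in U}c_i=0$. Call a $t$-element set $S\subseteq U$ *good* if $\sum_{i\in S}c_i\le0$.

We count good sets by Katona's cycle method [9]. Place $U$ around a circle in uniformly random order. The sums of $c_i$ over the $w$ arcs of length $t$ add up to zero, so some arc is good. Each arc is a uniformly random $t$-element set. Hence there are at least $\binom wt/w$ good sets.

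For a good $S$, let $z_S$ equal $z$ on $S$ and zero elsewhere, and put $y=x-2z_S$. This is $x$ with its signs on $S$ reversed, so $y^Tz=w-2t$. Moreover,

$$\|Qy\|^2=\|Qx\|^2-4\sum_{i\in S}c_i+4\|Qz_S\|^2\ge\|Qx\|^2 .$$

Since $\|y\|=\|x\|$, we get $\|Py\|\le\|Px\|$, and so $y\in X_r$. Finally, $y$ determines $S=\{i\in U:y_i\ne z_i\}$ and therefore $x$. Counting the pairs $(x,S)$ gives (6). ∎

## 3. Probability that the Integer Problem (1) Has a Unique Solution

We first record a standard tail bound:

$$\Pr(x\notin X_r)\le\exp\Big(-\frac{(r-k)^2}{4r}\Big)\qquad(r\ge k). \tag{7}$$

To verify it, let $g$ be a standard Gaussian vector independent of $x$, and let $0\le\theta<1$. Since $\cosh s\le\exp(s^2/2)$,

$$E\exp(\theta\|Px\|^2/2)=E\exp(\sqrt\theta\,g^TPx)\le E\exp(\theta\|Pg\|^2/2)=(1-\theta)^{-k/2}.$$

Markov's inequality with $\theta=1-k/r$ bounds the probability by $\exp(-\frac k2[\xi-\ln(1+\xi)])$, where $\xi=(r-k)/k$. The inequality $\xi-\ln(1+\xi)\ge\xi^2/(2+2\xi)$ now gives (7).

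We begin with an elementary bound, which already lowers the ratio from $1/2$ to $1/3$.

**Proposition 3 (Explicit Bound).** *Let $A\in R^{m\times n}$ be in general position, and let $t\ge1$ be an integer with $3m-n\ge8t$. Then*

$$1-u(A)\ \le\ \exp\Big(-\frac{(3m-n-8t)^2}{8(m-4t)}\Big)+\frac{t(m+1)}{\binom m{t-1}}. \tag{8}$$

*Proof:* Put $r=2m-8t$, so that $r\ge k$. Fix $y\in X_r$, and let $z^1,\dots,z^\ell$ be the vectors $z\in Z$ with $y^Tz=\|z\|^2-2t$. Each satisfies

$$\|z-\tfrac12Py\|^2=2t+\tfrac14\|Py\|^2\le m/2 .$$

The classical simplex argument of Rankin [14], together with (3), gives

$$\ell(\ell-1)(m+1)\le\sum_{i,j}\|z^i-z^j\|^2\le2\ell\sum_i\|z^i-\tfrac12Py\|^2\le\ell^2m .$$

Hence $\ell\le m+1$.

For $w\ge m+1$ we have $\frac1w\binom wt=\frac1t\binom{w-1}{t-1}\ge\frac1t\binom m{t-1}$. Sum (6) over all $z\in Z$. Each $y$ is counted at most $m+1$ times on the right. By Proposition 1, at most $2^nt(m+1)/\binom m{t-1}$ members of $X_r$ fail to be unique. Adding (7) gives (8). ∎

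Taking $t=4$ shows that $u(A)\to1$ whenever $(3m-n)/\sqrt n\to\infty$. The bound is also useful at moderate sizes. For $n=1500$, $m=600$ and $t=6$, it gives $u(A)>1-1.1\times10^{-6}$ for every $A$ in general position. By Hoeffding's inequality, $p_{600,1500}<10^{-13}$.

To pass below $1/3$ we allow exponentially many vectors $z$ for each $y$. We control their number by the Kabatiansky–Levenshtein bound.

**Theorem 4 [8].** *Fix $0<\theta<\pi/2$. A set of unit vectors in $R^k$ with pairwise angles at least $\theta$ has at most $\exp((R(\theta)+o(1))k)$ members as $k\to\infty$, where*

$$R(\theta)=\frac{1+\sin\theta}{2\sin\theta}\ln\frac{1+\sin\theta}{2\sin\theta}-\frac{1-\sin\theta}{2\sin\theta}\ln\frac{1-\sin\theta}{2\sin\theta}.$$

We need only the angle with $\cos\theta=7/25$ and $\sin\theta=24/25$, for which

$$R(\theta)=\frac{49\ln49-48\ln48}{48}=0.101698\ldots<0.1017. \tag{9}$$

Our main result follows.

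**Proposition 5 (Uniqueness for $m\ge0.302\,n$).** *There are absolute constants $c>0$ and $n_0$ such that, if $n\ge n_0$, $0.302\,n\le m<n$ and $A\in R^{m\times n}$ is in general position, then*

$$u(A)\ge1-\exp(-cn).$$

*Proof:* If $m\ge0.34\,n$, apply Proposition 3 with $t=\lfloor n/800\rfloor$. Then $3m-n-8t\ge0.01\,n$ and $\binom m{t-1}\ge2^{t-1}$, so both terms of (8) are exponentially small. We may therefore assume

$$k\ge0.66\,n,\qquad m/k\ge0.302/0.698>0.43266 .$$

Put $\eta=10^{-5}$ and $r=(1+\eta)k$. By (7), $\Pr(x\notin X_r)$ is exponentially small. For each weight $w$ with $m<w\le n$, define

$$\omega=w/k>0.43,\qquad \tau=\max\{0.03602-0.02\,\omega,\ 0.02502\},\qquad t=\lfloor\tau k\rfloor .$$

The two expressions in the maximum agree at $\omega=0.55$.

*Step 1: the number of vectors $z$ for a given $y$.* Fix $y\in X_r$ and suppose that

$$\Lambda=\{z\in Z_w:\ y^Tz=w-2t\}$$

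is nonempty. Since $w-2t>0$, we have $Py\ne0$. Inside $N$, the set $\Lambda$ lies on the intersection of the sphere $\|z\|^2=w$ with the hyperplane $(Py)^Tz=w-2t$. This intersection is a sphere of squared radius

$$\rho=w-\frac{(w-2t)^2}{\|Py\|^2}\le k\Big(\omega-\frac{\sigma^2}{1+\eta}\Big),\qquad\text{where }\sigma=\omega-2\tau>0 .$$

If $\omega\le0.55$, then $\omega=(\sigma+0.07204)/1.04$. Maximizing the resulting quadratic in $\sigma$ gives

$$\frac\rho k\le\frac{1+\eta}{4(1.04)^2}+\frac{0.07204}{1.04}<0.30042 .$$

If $\omega\ge0.55$, then $\omega=\sigma+0.05004$, and likewise $\rho/k\le(1+\eta)/4+0.05004<0.30042$.

In both cases $1.44\,\rho<0.43261\,k<m$. By (3), two distinct points of $\Lambda$ subtend at the center of the sphere an angle whose cosine is at most $1-1.44/2=7/25$. Theorem 4 and (9) give, for large $n$,

$$|\Lambda|\le\exp(0.1017\,k). \tag{10}$$

*Step 2: the binomial coefficient.* By Stirling's formula, uniformly in $w$,

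$$\ln\binom wt=kF(\omega,\tau)+O(\ln n),\qquad F(\omega,\tau)=\omega\ln\omega-\tau\ln\tau-(\omega-\tau)\ln(\omega-\tau).$$

The function $F=(\ln2)\,\omega\,h(\tau/\omega)$ is jointly concave, and it increases with $\omega$ for fixed $\tau$. Along our choice of $\tau$ it is therefore at least the smaller of

$$F(0.43,\,0.02742)>0.1019\qquad\text{and}\qquad F(0.55,\,0.02502)>0.10175 .$$

Hence $\binom wt\ge\exp(0.10174\,k)$ for large $n$.

*Step 3: summation.* Sum (6) over $z\in Z_w$, apply (10) to each $y$, and then sum over $w$. By Proposition 1,

$$\Pr(x\in X_r\text{ and } x\text{ is not unique})\le n^2\exp(-0.00004\,k).$$

This is exponentially small in $n$, which completes the proof. ∎

## 4. Probability that the Linear Program (4) Certifies Uniqueness

Proposition 5 does not tell us whether a particular $x$ is unique. The condition $\phi(x)<m+1$ can be checked by linear programming, and we now show that it still holds with high probability at some ratios below $1/2$.

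The *statistical dimension* of a closed convex cone $C\subseteq R^n$ is $\delta(C)=E\|\Pi_Cg\|^2$, where $g$ is standard Gaussian and $\Pi_C$ is the Euclidean projection onto $C$. We use the following special case of a theorem of Amelunxen, Lotz, McCoy and Tropp.

**Theorem 6 [1, Theorem I].** *Let $C\subseteq R^n$ be a closed convex cone, and let $G$ be a $j\times n$ matrix of independent standard Gaussian entries. If $\delta(C)\ge j+5\sqrt n$, then with probability at least $1/2$ some nonzero $v\in C$ satisfies $Gv=0$.*

**Proposition 7 (Certification Below $n/2$).** *There are absolute constants $\epsilon,c>0$ and $n_0$ such that, if $n\ge n_0$, $(1/2-\epsilon)n\le m<n$ and $A\in R^{m\times n}$ is in general position, then*

$$\Pr\big(\phi(x)<m+1\big)\ge1-\exp(-cn).$$

*Proof:* We show that most vectors $x$ failing the test have a cone $C_x$ of large statistical dimension, and that formula (2) permits few such cones.

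Put $a=1600^{50}-1$, $\epsilon=1/(6a)$ and $r=k+\epsilon n$. By (7), it suffices to bound the size of

$$B=\{x\in X_r:\ \phi(x)\ge m+1\}.$$

We may assume that $B$ is nonempty. For each $x\in B$ fix an optimal solution $v=v(x)$ of (4). Define the *label* $s\in\{-1,0,1\}^n$ of $x$ by

$$s_i=x_i\ \text{ if }|v_i|<1/2,\qquad s_i=0\ \text{ otherwise}.$$

*Step 1: labels are nearly orthogonal to $N$.* The $i$th component of $x-v-s$ has absolute value $\min\{|v_i|,1-|v_i|\}$, so its square is at most $|v_i|-v_i^2$. Thus $\|x-v-s\|^2\le x^Tv-\|v\|^2$. Also $\|P(x-v)\|^2=\|Px\|^2-2x^Tv+\|v\|^2$. Adding these relations gives

$$\|x-v-s\|^2+\|P(x-v)\|^2\le\|Px\|^2-x^Tv\le k+\epsilon n-m\le3\epsilon n. \tag{11}$$

By the triangle inequality, $\|Ps\|^2\le6\epsilon n$. The left side of (11) is nonnegative, so we also have $m\le k+\epsilon n$, and hence $m\le0.501\,n$.

*Step 2: there are at most $2^{0.88n}$ labels.* Factor the positive definite matrix $I+aP$ as $L^T\mathrm{diag}(\lambda)L$, where $L$ is lower triangular with unit diagonal. Comparing diagonal entries and determinants gives

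$$0<\lambda_i\le1+a,\qquad\prod_i\lambda_i=(1+a)^k .$$

Let $J=\{i:\lambda_i\ge1600\}$. Then $(1+a)^k\le(1+a)^{|J|}1600^n$, so $|J|\ge k-0.02\,n$. Thus at most $0.521\,n$ indices lie outside $J$.

Every label satisfies

$$\sum_i\lambda_i(Ls)_i^2=\|s\|^2+a\|Ps\|^2\le2n .$$

Hence the set $J'=\{i\in J:|(Ls)_i|\ge1/2\}$ has at most $0.005\,n$ elements. For $i\in J\setminus J'$, the value $s_i$ is the only integer at distance less than $1/2$ from $-\sum_{l<i}L_{il}s_l$. So $s$ is determined by $J'$ and by its components outside $J\setminus J'$. The number of labels is therefore at most

$$2^{h(0.005)n}\,3^{0.526n}\le2^{0.88n}.$$

Partition $B$ into classes according to the label, and call a class *large* if it has more than $2^{0.1n}$ members. The other classes contain at most $2^{0.98n}$ vectors in total.

*Step 3: members of large classes have large cones.* Let $x$ lie in a large class with label $s$, and put $U=\{i:s_i=0\}$. All members of the class agree outside $U$. Since $h(0.01)<0.1$, the Sauer–Shelah lemma [15] gives a set $S$ with $|S|>0.01\,n$ on which the class realizes every sign pattern. Necessarily $S\subseteq U$.

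Given a standard Gaussian vector $g$, choose $x'$ in the class whose signs on $S$ are those of $g$. Make the choice depend only on these signs, and put

$$\bar v=v(x)+\tfrac12v(x').$$

For $i\in U$ we have $x_iv_i(x)\ge\frac12\ge\frac12|v_i(x')|$. For $i\notin U$ we have $x_i'=x_i$. In both cases $x_i\bar v_i\ge0$, so $\bar v\in C_x$. Moreover $\|\bar v\|\le\frac32\sqrt n$, and

$$E\,g^T\bar v=\frac12\sum_{i\in S}E\,|g_i|\,|v_i(x')|\ge\frac14\sqrt{2/\pi}\,(0.01\,n).$$

Since $g^T\bar v\le\|\Pi_{C_x}g\|\,\|\bar v\|$, we conclude that

$$\delta(C_x)\ge\big(E\|\Pi_{C_x}g\|\big)^2\ge1.7\times10^{-6}\,n. \tag{12}$$

*Step 4: large cones are rare.* Append $j=\lfloor10^{-6}n\rfloor$ independent standard Gaussian rows to $A$, noting that $m+j<n$. Any $m+j$ columns of $A$ have rank $m$, so the enlarged matrix is almost surely in general position. Its cone (5) is then nontrivial for exactly a fraction $1-p_{m+j,n}$ of all $x$.

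For large $n$, Theorem 6 shows that each $x$ satisfying (12) keeps a nontrivial cone with probability at least $1/2$. The fraction of such $x$ is therefore at most $2(1-p_{m+j,n})$. Altogether,

$$2^{-n}|B|\le2^{-0.02n}+2(1-p_{m+j,n}).$$

Since $m+j\ge(1/2+10^{-6}-\epsilon)n-1$, the last term is exponentially small by (2) and Hoeffding's inequality. ∎

We have made no attempt to optimize $\epsilon$. The content of Proposition 7 is that one positive constant works for all matrices in general position.

## 5. Matrices for which Most Integer Solutions Are Not Unique

For random $0/1$ matrices, $O(n/\log n)$ equations already give uniqueness [4]. We now show that general position alone requires a number of equations proportional to $n$. The construction starts from a sparse random parity check matrix, in the manner of Gallager [6].

**Proposition 8 (Nonuniqueness for $m\le0.08\,n$).** *There are absolute constants $K$ and $n_0$ such that, for $n\ge n_0$ and $1\le m\le0.08\,n$, some $m\times n$ integer matrix $A$ in general position has $u(A)\le K/n$.*

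*Proof:* Let $M=\lceil0.2284\,n\rceil$. Let $H$ be an $M\times n$ matrix with independent entries, each the difference of two independent Poisson variables of mean $50/n$. An entry has characteristic function $\exp(-\frac{100}n(1-\cos\theta))$.

*Step 1: null vectors modulo 7.* Let $v\in\mathbb F_7^n$ have weight $\beta n>0$. By Fourier inversion, a given row of $H$ is orthogonal to $v$ modulo 7 with probability

$$\frac17\sum_{j=0}^6\exp\Big(-\frac{100}n\sum_i\big(1-\cos\tfrac{2\pi jv_i}7\big)\Big)\ \le\ q(\beta):=\frac17\sum_{j=0}^6\exp\Big(-100\beta\big(1-\cos\tfrac{2\pi j}7\big)\Big).$$

Here we applied Jensen's inequality to the average over the support of $v$, and used that multiplication by $v_i\ne0$ permutes $\mathbb F_7$. The expected number of null vectors of weight $\beta n$ is therefore at most $2^{n(f_1(\beta)-f_2(\beta))}$, where

$$f_1(\beta)=h(\beta)+\beta\log_26,\qquad f_2(\beta)=-0.2284\log_2q(\beta).$$

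Both functions are concave, and $f_2(0)=0$. Direct evaluation gives $q(0.01)<0.466$ and $q(0.08)<0.157$, and

$$f_2(0.01)>0.25,\qquad f_2(0.08)>0.61,\qquad f_1(0.08)<0.609,\qquad f_1'(0.08)=\log_269>6 .$$

On $[0.01,0.08]$ we thus have $f_1(\beta)\le0.609-6(0.08-\beta)$. The function $f_2$ exceeds this line by at least $0.001$ at both endpoints, and hence throughout the interval. On $[10^{-6},0.01]$ we have

$$f_2(\beta)\ge25\beta,\qquad f_1(\beta)\le\beta\log_2(16.4/\beta)\le24\beta .$$

So $f_2-f_1\ge10^{-6}$ on $[10^{-6},0.08]$. With probability tending to 1, therefore, $H$ has no null vector modulo 7 whose weight lies in $[10^{-6}n,\,0.08\,n]$.

*Step 2: the number of right hand sides.* For fixed $x\in\{-1,1\}^n$, the components of $Hx$ are independent. Each is a difference of two independent Poisson variables of mean 50, and has second moment 100. By Chebyshev's inequality, the condition

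$$\|Hx\|^2\le100.4\,M \tag{13}$$

fails with probability $O(1/n)$. By Markov's inequality, we can fix an $H$ that has the property in Step 1 and satisfies (13) for all but a fraction $O(1/n)$ of the vectors $x$.

Under (13), the vector $Hx/2$ lies in $\mathbb Z^M+He/2$ and has squared norm at most $25.1\,M$. Poisson summation gives, for every real $b$,

$$\sum_{l\in\mathbb Z}\exp(-(l+b)^2/50)\le\sqrt{50\pi}\sum_{l\in\mathbb Z}\exp(-50\pi^2l^2)<12.54 .$$

Weight each point $y\in\mathbb Z^M+He/2$ by $\exp(-\|y\|^2/50)$. The total weight is at most $12.54^M$, and each point $Hx/2$ satisfying (13) has weight at least $\exp(-0.502\,M)$. For large $n$, the number of such points is thus at most

$$\big(12.54\exp(0.502)\big)^M\le2^{0.9988n}.$$

*Step 3: removing null vectors of small weight.* By Step 1, the null vectors of $H$ modulo 7 of weight less than $10^{-6}n$ are closed under addition. They therefore form a subspace, say of dimension $j$. Choose $j$ coordinates on which this subspace projects bijectively onto $\mathbb F_7^j$. Some member is nonzero on all of them, so $j<10^{-6}n$.

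Append the corresponding $j$ rows of the identity matrix to $H$, and call the result $H'$. It has no nonzero null vector modulo 7 of weight at most $0.08\,n$. Any $m$ columns of $H'$ are thus independent modulo 7, and hence over the reals. On the vectors satisfying (13), $H'x$ takes at most $2^{j+0.9988n}\le2^{0.999n}$ values.

*Step 4: reduction to $m$ rows.* Let $G$ be an $m\times(M+j)$ matrix of indeterminates. By Step 3, each $m\times m$ minor of $GH'$ is a nonzero polynomial. Choose integer values for $G$ at which none of these polynomials vanishes, and put $A=GH'$.

Then $A$ is in general position, and $Ax$ is determined by $H'x$. At most $2^{0.999n}$ of the vectors satisfying (13) can therefore be unique. Hence $u(A)\le2^{-0.001n}+O(1/n)$. ∎

## 6. Conclusion and Outlook

For matrices in general position, $1/2$ is the threshold for uniqueness in the solid cube, but uniqueness among the vertices is guaranteed well before that. The worst-case ratio for the latter lies between $0.08$ and $0.302$. Its exact value remains open.

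Two computational questions also remain. The first is how far below $1/2$ the test (4) succeeds for all matrices in general position. The second is whether, at some fixed ratio below $1/2$, the solution can be found from $A$ and $d$ in polynomial time for all such matrices and most $x$.
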